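# Which Isotropic Covariance Functions Can Be Replaced by Compactly Supported Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension at most three, the Matérn covariance model can be replaced on bounded domains, up to equivalence of Gaussian measures, by a compactly supported generalized Wendland model. This paper determines all continuous isotropic covariance functions, in every dimension, that admit a compactly supported replacement on each bounded domain. The replacement may depend on the domain. The only obstruction is an uncertainty inequality for the radial spectral measure, and no spectral density or decay is assumed. Moreover, whenever an equivalent replacement exists on a ball, another compactly supported model has exactly the same law on any given smaller ball.

For Gaussian scale mixtures, the criterion reduces to the convergence of a logarithmic integral. When it converges, one model with arbitrarily small support is equivalent on all bounded domains. For the Matérn model with smoothness ν ≥ 2 and scale β, in fixed dimension, the shortest support giving the exact law on a ball of diameter a has order a + νβ.

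## 1. Introduction

Spatial data are often modeled as one realization of a Gaussian random field (RF) observed on a bounded domain. The covariance function of the field may be globally supported, like the Matérn model, or compactly supported, so that distant observations are independent. Compact support is useful because it can give sparse covariance matrices and permits exact simulation by the fast Fourier transform. It is therefore natural to ask whether it can be imposed without loss.

Positive answers are known for particular families. Covariance tapering does this for the Matérn model in an asymptotic sense [12, 15]. Bevilacqua et al. [7] proved that suitable Matérn and generalized Wendland models induce equivalent Gaussian measures. Starting from this equivalence, Bevilacqua, Caamaño-Carrillo and Porcu [6] constructed a compactly supported family having the Matérn model as a limit. Analogous results hold for Gauss hypergeometric models [5, 11].

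Exact agreement on a bounded domain has been studied for simulation. Stein [22] and Gneiting et al. [13] obtained cut-off embeddings under shape conditions on the covariance. Bachmayr et al. [1, 2] used smooth truncation, for spectral densities with polynomial bounds and for the Matérn family. These results give sufficient conditions. The theorems of Krein [17] and Rudin [20] extend a positive definite function from an interval, or a radial one from a ball, but do not control its support. We know of no earlier necessary and sufficient condition for general isotropic covariances.

This paper gives such a condition. To a continuous isotropic covariance and a diameter $a$ we attach a *coherence length* $\ell(a)$. Its reciprocal is the smallest spectral spread that can be obtained by filtering the field within a ball of diameter $a$. Theorem 4 shows that the following are equivalent:

- on every bounded domain, the field has the same law as a field with compactly supported covariance;
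- on every bounded domain, its law is equivalent to that of such a field;
- $\ell(a)$ is finite for every $a$.

Necessity is a form of the uncertainty principle, related to the curvature bounds for compactly supported covariances in [10]. The main work is the converse.

Section 2 collects background material, and Section 3 proves the characterization. Section 4 treats Gaussian scale mixtures and the Matérn family. Section 5 shows by examples that the logarithmic integral does not decide the general problem, and Section 6 concludes.

## 2. Compactly and globally supported covariance models

### 2.1. Gaussian RFs and isotropic covariance functions

All fields are zero-mean, stationary and Gaussian on $\mathbb R^d$. All covariance functions are continuous and not identically zero. We write
$$K(x)=\int_{\mathbb R^d}e^{i\langle x,\omega\rangle}F(d\omega),$$
and say that $K$ has support radius at most $\delta$ if it vanishes for $|x|\ge\delta$.

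For isotropic $K$, the *radial spectral measure* $G$ is the average of the images of $F$ under $\omega\mapsto|\omega|$ and $\omega\mapsto-|\omega|$. It is a finite symmetric measure on $\mathbb R$, and
$$K(x)=\int_{S^{d-1}}\int_{\mathbb R}e^{iz\langle x,u\rangle}\,G(dz)\,\sigma(du),\tag{1}$$
where $\sigma$ is the uniform probability measure. If $F$ has density $f(|\omega|)$, then $G$ has density proportional to $|z|^{d-1}f(|z|)$. We put
$$\|g\|_G^2=\int|g|^2\,dG .$$
The letters $c,C$ denote positive constants that may change from line to line. A subscript $d$ indicates dependence on the dimension.

### 2.2. The Matérn and generalized Wendland families

The Matérn correlation with smoothness $\nu>0$ and scale $\beta>0$ is
$$\mathcal M_{\nu,\beta}(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(r/\beta)^\nu\mathcal K_\nu(r/\beta).$$
Its spectral density is proportional to $(1+\beta^2z^2)^{-\nu-d/2}$.

For $\nu\ge0$, the generalized Wendland correlation $\mathcal{GW}_{\nu,\mu,\delta}(r)$ vanishes for $r\ge\delta$. For $r<\delta$ it is proportional to $\int_{r/\delta}^1(u^2-r^2/\delta^2)^\nu(1-u)^{\mu-1}du$. It is positive definite when $\mu\ge\nu+(d+1)/2$.

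### 2.3. Equivalence of Gaussian measures

Two covariances are *identical on* $D\subset\mathbb R^d$ if they give the same law to the field on $D$. They are *equivalent on* $D$ if the two laws are mutually absolutely continuous. They are *comparable on* $D$, with constant $A$, if
$$A^{-1}\operatorname{Var}_K X\le \operatorname{Var}_{K'}X\le A\operatorname{Var}_K X$$
for all finite linear combinations $X$ of the field on $D$.

By the Feldman–Hájek theorem [14], equivalence holds exactly when the covariances are comparable and their difference is Hilbert–Schmidt relative to one of them. Its statistical consequences are described in [21]. The following result is the basis of [6].

**Theorem 1** ([7]). *Let $d\le3$, $\nu\ge0$, $\mu>\nu+d+1/2$ and*
$$\delta=\beta\{\Gamma(\mu+2\nu+1)/\Gamma(\mu)\}^{1/(1+2\nu)}.$$
*Then $\mathcal M_{\nu+1/2,\beta}$ and $\mathcal{GW}_{\nu,\mu,\delta}$ are equivalent on every bounded subset of $\mathbb R^d$.*

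### 2.4. Functions with bounded spectrum

A function $p$ of polynomial growth on $\mathbb R$ has *type $b$* if its Fourier transform is supported in $[-b,b]$. Equivalently, it is entire and
$$|p(z)|\le C(1+|z|)^Ne^{b|\operatorname{Im}z|}$$
for some $N$. For an entire function, an additional factor $1/|\operatorname{Im}z|$ in such a bound can be removed by averaging $\log|p|$ over unit discs. Let $\mathcal B_b$ be the class of rapidly decreasing functions of type $b$.

We use four classical facts. For the first two, see the Paley–Wiener–Schwartz theorem and [8].

- **(F1)** If $p$ is even and of type $b$, the Fourier transform of $p(|\omega|)$ on $\mathbb R^d$ is supported in the ball of radius $b$.
- **(F2)** Every nonnegative $p\in\mathcal B_b$ equals $|g|^2$ on $\mathbb R$ for some $g\in\mathcal B_{b/2}$. Every integrable $p$ of type $b$ satisfies $\|p\|_\infty\le(b/\pi)\|p\|_1$ and $\|p(\cdot+i)\|_1\le e^b\|p\|_1$.
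- **(F3)** A continuous positive definite function on $(-b,b)$ is the restriction of the Fourier transform of a finite positive measure [17].
- **(F4)** Let $T$ be holomorphic and zero-free in the upper half-plane, with values in a closed half-plane whose boundary contains $0$. By the Schwarz–Pick lemma,
$$|T(z)|^{\pm1}\le C_T\frac{1+|z|^2}{\operatorname{Im}z},\qquad \Big|\frac{T(x+i)}{T(\xi+i)}\Big|\le(1+|x-\xi|)^2\quad(x,\xi\in\mathbb R).$$

Let $\mathcal P_a$ be the space of functions $g$ of type $a/2$ with $zg\in L^2(\mathbb R)$. It is closed under division by $z-\zeta$ at a zero $\zeta$. Its members are the Fourier transforms of the Sobolev space $H_0^1(-a/2,a/2)$, and convergence in that space implies uniform convergence of $g$ and $zg$ on $\mathbb R$. The class $\mathcal B_{a/2}$ is dense in $\mathcal P_a$.

The increasing union of the spaces
$$\mathcal H_n=\{S_nq:\ q\text{ a polynomial},\ \deg q<2n\},\qquad S_n(z)=\frac{\sin(az/2)}{\prod_{|j|\le n}(z-2\pi j/a)},$$
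is also dense. Indeed, $\mathcal H_n$ corresponds to the trigonometric polynomials of period $a$ and degree at most $n$ that vanish at $\pm a/2$.

Write $P_y$ for convolution with the Poisson kernel $y/\{\pi(x^2+y^2)\}$. Then
$$\log|g|^2\le P_y\log|g|^2+ay,\qquad g\in\mathcal P_a,\ y>0.\tag{2}$$
To see this, note that $\log|q|\le P_y\log|q|$ for polynomials. Also
$$P_y\log S_n^2(x)+ay=\log|S_n(x+iy)|^2,\tag{3}$$
and the right side is at least $\log S_n^2(x)$, because $S_n$ is a product over real zeros. This proves (2) on $\mathcal H_n$, and Fatou's lemma gives the general case.

Finally, we fix two even real functions. The first is $\chi\in\mathcal B_1$, with $\chi\ge0$, $\chi(0)>0$ and $\int\chi=1$; we put $\chi_t(z)=t\chi(tz)$. The second is $V\in\mathcal B_{16}$, with $\int V(z)e^{isz}dz=1$ for $|s|\le15$. Thus $p*V=p$ for integrable $p$ of type $15$.

## 3. A criterion that links compact and global supports

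For an isotropic covariance $K$, define the *coherence length* $\ell(a)$ as the smallest constant such that
$$\|g\|_G\le\ell(a)\,\|(z-\xi)g\|_G\qquad\text{for all }g\in\mathcal P_a,\ \xi\in\mathbb R.\tag{4}$$
We set $\ell(a)=\infty$ if there is no such constant. It is enough to test $g\in\mathcal B_{a/2}$, and $\ell(a)$ is nondecreasing in $a$. Inequality (4) says that every probability measure proportional to $|g|^2G$ has standard deviation at least $1/\ell(a)$.

We begin with necessity.

**Theorem 2.** *Let $K$ be isotropic. Suppose that, on a ball of diameter $a$, it is comparable with constant $A$ to a stationary covariance with support radius at most $\delta$. Then $\ell(a)\le2A(a+\delta)$.*

*Proof.* Averaging the second covariance over rotations preserves the hypotheses. We may therefore assume that it is isotropic. Its radial spectral measure is then $G'(dz)=|z|^{d-1}f(z)\,dz$, with $f$ even, bounded, nonnegative and of type $\delta$.

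Write $g\in\mathcal B_{a/2}$ as $g_0+zg_1$, with $g_0,g_1$ even. By symmetry and isotropy,
$$\|g\|_G^2=\int|g_0(|\omega|)|^2\,dF+d\int|\omega_1g_1(|\omega|)|^2\,dF.$$
By (F1), both integrals are variances of integrals of the field against smooth functions supported in the ball. The same formula holds for $G'$. Hence
$$A^{-1}\|g\|_G^2\le\|g\|_{G'}^2\le A\|g\|_G^2 .$$

For $g\ne0$, the function $z^{d-1}f(z)|g(z)|^2$ is integrable and of type $a+\delta$. By (F2), the probability measure proportional to $|g|^2G'$ has density at most $B=(a+\delta)/\pi$. Its variance is therefore at least $1/(12B^2)$. Thus
$$\|g\|_{G'}\le\sqrt{12}\,B\,\|(z-\xi)g\|_{G'} .$$
Applying the norm comparison to both sides proves the claim, since $\sqrt{12}/\pi<2$. ∎

The converse requires three lemmas. The first concerns the reciprocal Christoffel function
$$k_a(x)=\sup\{|g(x)|^2:\ g\in\mathcal P_a,\ \|g\|_G\le1\}.$$
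Its proof uses a finite-dimensional form of the phase function of de Branges [9].

**Lemma 1.** *Suppose that $\ell(a)\le1/2$.*

*(a) If a positive measure $H$ satisfies $\int|g|^2dH\le\|g\|_G^2$ for all $g\in\mathcal P_a$, then $\int_{[x-1,x+1]}k_a\,dH\le4/3$ for every $x$.*

*(b) The function $k_a$ is finite and bounded away from zero, $\log k_a$ is Poisson integrable, and*
$$\log k_a\le P_y\log k_a+ay\quad(y>0),\qquad P_1\log k_a+a\le\log(16k_a).$$

*Proof.* First, $\|g\|_G>0$ for nonzero $g\in\mathcal P_a$. Otherwise $G$ is carried by the zeros of $g$ and has an atom at one of them, say $\xi$. By (4), division by $z-\xi$ preserves zero norm. Repeated division gives a function of zero norm that does not vanish at the atom, which is impossible.

Fix $n$ and put $N=2n$. The measure $S_n^2G$ has finite moments up to order $2N$. By the preceding paragraph and (4), it defines a norm on polynomials of degree at most $N$, and
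$$\|q\|\le\tfrac12\|(z-\xi)q\|,\qquad\deg q<N,\ \xi\in\mathbb R.\tag{5}$$
Let $p_0,\dots,p_N$ be the orthonormal polynomials. The Christoffel–Darboux formula reads
$$\kappa(z,w):=\sum_{j<N}p_j(z)p_j(\bar w)=\gamma\,\frac{p_N(z)p_{N-1}(\bar w)-p_{N-1}(z)p_N(\bar w)}{z-\bar w},\qquad\gamma>0.$$
It shows that $p_N/p_{N-1}$ maps the upper half-plane into itself. It also shows that every nonzero real combination $R$ of $p_N$ and $p_{N-1}$ has only simple real zeros.

*Separation of zeros.* If $s\ne t$ are zeros of $R$, then $R$ is orthogonal to $q=R/\{(z-s)(z-t)\}$. This gives
$$\Big\|\Big(z-\frac{s+t}2\Big)q\Big\|=\frac{|s-t|}2\|q\|.$$
By (5), $|s-t|\ge4$.

*Nearby kernels.* Let $x\in\mathbb R$ and $w\in\mathbb C$, with $|w-x|\le1$. Let $q$ be the projection of $\kappa(\cdot,w)$ onto the polynomials of degree less than $N$ vanishing at $x$. Then
$$\|q\|^2=q(w)=\kappa(w,w)-|\kappa(w,x)|^2/\kappa(x,x).$$
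Writing $q=(z-x)r$ and using (5), we get $|q(w)|\le|r(w)|\le\frac12\|q\|\kappa(w,w)^{1/2}$. Consequently,
$$|\kappa(w,x)|^2\ge\tfrac34\,\kappa(x,x)\kappa(w,w).\tag{6}$$

Put $k_{a,n}(x)=S_n^2(x)\kappa(x,x)$. This is the supremum defining $k_a(x)$, restricted to $\mathcal H_n$, so $k_{a,n}\uparrow k_a$. The function $g=S_n\kappa(\cdot,x)/\kappa(x,x)^{1/2}$ has norm one. By (6), $|g|^2\ge\frac34k_{a,n}$ on $[x-1,x+1]$. Part (a) follows by monotone convergence.

*A Poisson estimate.* Take $w=x+i$. The zeros $x_j$ of $\kappa(\cdot,x)$, together with $x$, are $4$-separated. Hence
$$|\kappa(w,x)|^2=\kappa(x,x)^2\prod_j\{1+(x-x_j)^{-2}\}\le e^{\pi^2/48}\kappa(x,x)^2 .$$
With (6), this gives $\kappa(w,w)\le2\kappa(x,x)$.

The polynomial $E(z)=(z-\bar w)\kappa(z,w)$ has no zeros in the closed upper half-plane, by the mapping property of $p_N/p_{N-1}$. Write $E=|E|e^{-i\vartheta}$ on $\mathbb R$. The Christoffel–Darboux formula gives
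$$|E(s)|^2\vartheta'(s)=-\operatorname{Im}\{E'(s)\overline{E(s)}\}=\kappa(s,s)\kappa(w,w).$$
Two points at which $\vartheta$ differs by $\pi$ are zeros of one real combination of $p_N$ and $p_{N-1}$. So $\vartheta$ increases by at most $\pi$ on each interval of length $4$, and
$$P_1\vartheta'(x)\le1+2\sum_{j\ge1}\{1+(4j-2)^2\}^{-1}<2.$$
Also, $P_1\log|E|^2(x)=\log|E(w)|^2=\log\{4\kappa(w,w)^2\}$. Jensen's inequality now yields
$$P_1[\log\kappa(\cdot,\cdot)](x)\le\log\{8\kappa(w,w)\}\le\log\{16\kappa(x,x)\}.$$

We add (3) and let $n\to\infty$. Since $|S_n(x+i)/S_n(x)|\to1$, monotone convergence gives
$$P_1\log k_a(x)+a\le\log\{16k_a(x)\}.$$
Translating one fixed $g$ shows that $k_a$ is bounded away from zero. Part (a), with $H=G$, shows that $k_a$ is finite somewhere. The last display then makes $\log k_a$ Poisson integrable. Taking the supremum in (2) gives the first inequality in (b), and hence finiteness everywhere. ∎

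The second lemma produces a function of bounded type with a prescribed size. Results of this kind belong to Beurling–Malliavin theory [4]. The statement is close to the multiplier lemma of Lyubarskii and Seip [18], and rounding the phase is a standard device [19]. We include a proof because we need uniform constants.

**Lemma 2.** *Let $U$ be harmonic in a half-plane $\operatorname{Im}z>-t$, where $t>0$, and bounded above for $\operatorname{Im}z\ge0$. Suppose that $|\partial_yU(x+iy)|\le12$ for $0\le y\le1$. Then there is a function $W$ of type $14$ with $ce^U\le W\le Ce^U$ on $\mathbb R$, where $c,C$ are absolute.*

*Proof.* Choose a zero-free holomorphic function $O$ with $\log|O|^2=U+13y$, and write $O=|O|e^{-i\vartheta}$ on $\mathbb R$. The Cauchy–Riemann equations give $\vartheta'=(\partial_yU+13)/2\ge1/2$.

Let $s(x)\in[-\pi/2,\pi/2]$ be the difference between $\vartheta(x)$ and the nearest multiple of $\pi$. Let $T$ be holomorphic and zero-free in the upper half-plane, with $\arg T(x+iy)=P_ys(x)$. Then $\operatorname{Re}T>0$.

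The boundary argument of $S=OT$ takes values in $\pi\mathbb Z$. It is locally constant, except at a discrete set of points $x_j$ where it drops by $\pi$. Near $x_j$, the argument of $S/(z-x_j)$ is bounded and has constant boundary values. By Schwarz reflection, $S$ extends to an entire function, real on $\mathbb R$. By (F4) and the upper bound on $U$, it has type $13/2$.

Define
$$W(x)=S(x+i)S(x-i)\int\chi(x-\xi)\,|T(\xi+i)|^{-2}\,d\xi .$$
This function has type $14$. For real $x$,
$$W(x)=e^{U(x+i)+13}\int\chi(x-\xi)\Big|\frac{T(x+i)}{T(\xi+i)}\Big|^2d\xi .$$
By (F4), the integral lies between two absolute positive constants. Finally, $|U(x+i)-U(x)|\le12$. ∎

The third lemma compares the weights obtained from two diameters. Its part (c) passes from nonnegative to signed functions. A related link between factorization and bounded symbols appears in [3].

**Lemma 3.** *Let $0<a<a'\le1$ and $\ell(a')\le1/2$. Put $\varepsilon=(a'-a)/3$, $a_1=a+2\varepsilon$ and $a_2=a'$. There are positive, bounded, integrable functions $W_1,W_2$ of type $14$ with the following properties, where $C$ is absolute.*

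*(a) If a positive measure $H$ satisfies $\int|g|^2dH\le\|g\|_G^2$ on $\mathcal P_{a_j}$, then $H/W_j$ gives mass at most $C$ to every unit interval.*

*(b) For nonnegative $p\in\mathcal B_{a_j-\varepsilon}$, we have $\int pW_j\le C\varepsilon^{-1}\int p\,dG$.*

*(c) For real $p\in\mathcal B_a$, we have $\int|p|W_1\le C\varepsilon^{-3}\int|p|W_2$.*

*Proof.* Write $k=k_{a_j}$. By Lemma 1(b) and the semigroup property of $P_y$, the harmonic function
$$v(x,y)=\partial_y\{P_y\log k(x)+a_jy\}$$
is nonnegative, and $\int_0^1v(x,y)\,dy\le\log16$. Harnack's inequality gives $v(x,y)\ge yv(x,1)$ for $y\le1$, and $v(x,y)\le yv(x,1)$ for $y\ge1$. Hence $v\le12$ for $1\le y\le2$.

Lemma 2 therefore applies to $U(x+iy)=-P_{y+1}\log k(x)$. Together with Lemma 1(b), it gives a function $W_j$ of type $14$ with
$$c/k\le W_j\le C/k .$$
Part (a) now follows from Lemma 1(a).

For (b), write $p=|g|^2$ and put $h(u)=\sin(\varepsilon u/2)/(\varepsilon u/2)$. Since $g\,h(\cdot-x)\in\mathcal P_{a_j}$,
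$$p(x)/k(x)\le\int p(s)h(s-x)^2\,G(ds).$$
Integrate over $x$ and use $\int h^2=2\pi/\varepsilon$. Taking $p(z)=\chi(tz)$ and letting $t\to0$ also shows that $W_j$ is integrable.

For (c), we first note that
$$\int q\,dG\le C\int qW_2\qquad\text{for nonnegative }q\in\mathcal B_1.\tag{7}$$
Indeed, $qW_2=(qW_2)*V$, and $|V|*(G/W_2)$ is bounded by (a).

Let $p\in\mathcal B_a$ be real and nonzero. In the upper half-plane, define
$$M(z)=\exp\int_{\{p<0\}}\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds .$$
Its argument lies in $[0,\pi]$. The set $\{p<0\}$ is a locally finite union of intervals. So $M$ extends meromorphically to $\mathbb C$, and its zeros and poles are simple and lie at the sign changes of $p$. On $\mathbb R$, away from the zeros of $p$, it has the same sign as $p$.

It follows that $pM$ and $p/M$ are entire and nonnegative on $\mathbb R$. By (F4), both belong to $\mathcal B_a$. For $\xi\in\mathbb R$, put $M_\xi=M/|M(\xi+i)|$ and
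$$q_\xi=p\,(M_\xi+M_\xi^{-1})\,\chi_\varepsilon(\cdot-\xi)\in\mathcal B_{a+\varepsilon}.$$
Then $q_\xi\ge2|p|\chi_\varepsilon(\cdot-\xi)$ on $\mathbb R$. We apply (b), then (7), then move the line of integration to $\operatorname{Im}z=1$ and use (F4):
$$\begin{aligned}
\int|p|\chi_\varepsilon(\cdot-\xi)W_1&\le\frac C\varepsilon\int q_\xi\,dG\le\frac C\varepsilon\int q_\xi W_2\\
&\le\frac C\varepsilon\int|(pW_2)(x+i)|\,(1+|x-\xi|)^2\,|\chi_\varepsilon(x+i-\xi)|\,dx .
\end{aligned}$$
Now integrate over $\xi$. Since $\int(1+|u|)^2|\chi_\varepsilon(u+i)|\,du\le C\varepsilon^{-2}$, part (c) follows from (F2). ∎

We can now construct the replacement.

**Theorem 3.** *Let $K$ be an isotropic covariance on $\mathbb R^d$. Suppose that $0<a<a'$ and $\ell(a')<\infty$, and put $\Lambda=\max\{a',2\ell(a')\}$. Then there is an isotropic covariance $K'$ on $\mathbb R^d$ with $K'(x)=K(x)$ for $|x|\le a$ and with support radius at most*
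$$C_d\,\Lambda\Big(\frac{\Lambda}{a'-a}\Big)^8 .$$

*Proof.* Change the unit of length so that $\Lambda=1$, and use the notation of Lemma 3. We set aside a small multiple of $W_2$, smooth what remains, and use the reserved part to absorb the error.

*Step 1: the reserved part.* By Lemma 3(b), we can choose $\theta=c\varepsilon\le1$ such that
$$\int p\,dG-\theta\int pW_2\ge0$$
for all nonnegative $p\in\mathcal B_{a_1}$. The Fourier transform of $G-\theta W_2\,dz$ is therefore positive definite on $(-a_1,a_1)$. By (F3), there is a finite positive measure $H$ with
$$\int p\,dG=\theta\int pW_2+\int p\,dH,\qquad p\in\mathcal B_{a_1}.\tag{8}$$
By density, $\int|g|^2dH\le\|g\|_G^2$ on $\mathcal P_{a_1}$. Lemma 3(a) shows that $H_1=H/W_1$ has bounded mass on unit intervals.

*Step 2: smoothing.* For $L\ge1$, put $h_L=\chi_L*H_1$. This function has type $L$, and $0\le h_L\le CL$.

Let $p\in\mathcal B_a$ be real, and write $u_j=pW_j$. These functions are integrable and of type $15$. We have
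$$u_1-u_1*\chi_L=u_1*(V-V*\chi_L),\qquad|(V-V*\chi_L)(s)|\le\frac{C}{L(1+s^2)}.$$
Therefore
$$\Big|\int p\,dH-\int pW_1h_L\Big|=\Big|\int(u_1-u_1*\chi_L)\,dH_1\Big|\le\frac CL\|u_1\|_1 .\tag{9}$$

*Step 3: the radial Jacobian.* For $d=1$, let $\eta=\psi=1$. For $d\ge2$, let
$$\psi(z)=c_d\int_0^1s^{d-2}\chi(sz)\,ds,\qquad\eta(z)=|z|^{d-1}\psi(z)=c_d\int_0^{|z|}s^{d-2}\chi(s)\,ds,$$
where $c_d$ makes $\eta(\infty)=1$. Then $\psi$ is even, bounded, nonnegative and of type $1$. Moreover, $0\le\eta\le1$ and $1-\eta$ is integrable.

Put $\eta_L(z)=\eta(L^2z)$, so that $\|1-\eta_L\|_1\le C_dL^{-2}$. Define the error functional
$$e(p)=\int p\,dG-\int p\,\eta_L\,(W_1h_L+\theta W_2).$$
We use (8), (9), the bound $\|u_j\|_\infty\le C\|u_j\|_1$ and then Lemma 3(c). This gives
$$|e(p)|\le\frac{C_d}L\big(\|u_1\|_1+\|u_2\|_1\big)\le\frac{C_d}{L\varepsilon^3}\|pW_2\|_1 .$$

*Step 4: exact correction.* By the Hahn–Banach theorem in $L^1(\mathbb R)$, there is a real function $b_0$ with
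$$e(p)=\int pW_2\,b_0,\qquad\|b_0\|_\infty\le C_dL^{-1}\varepsilon^{-3}.$$
The operator $b\mapsto V*\{(1-\eta_L)b\}$ has norm at most $C_dL^{-2}$ on $L^\infty$. For $L$ large in terms of $d$, the equation
$$b=V*b_0+V*\{(1-\eta_L)b\}$$
thus has a real solution of type $16$, with $\|b\|_\infty\le C_dL^{-1}\varepsilon^{-3}$. Integrating this equation against $pW_2$ gives
$$\int pW_2\,\eta_L\,b=e(p).$$

Choose $L=C_d\varepsilon^{-4}$, with the constant so large that $|b|\le\theta$. Then
$$Q=W_1h_L+(\theta+b)W_2$$
is nonnegative, bounded, integrable and of type $L+30$. It satisfies
$$\int p\,dG=\int p\,\eta_LQ\qquad\text{for all }p\in\mathcal B_a.\tag{10}$$
Since $G$ is symmetric, we may replace $Q$ by its even part.

The measure $\eta_LQ\,dz$ is the radial spectral measure of an isotropic covariance $K'$, whose spectral density is a constant multiple of $\psi(L^2|\omega|)Q(|\omega|)$. By (F1), $K'$ has support radius at most $L^2+L+30\le C_d\varepsilon^{-8}$. By (10), the Fourier transforms of the two radial spectral measures agree on $[-a,a]$. Formula (1) then gives $K'=K$ for $|x|\le a$. ∎

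Our main result follows.

**Theorem 4.** *For a continuous isotropic covariance $K$ on $\mathbb R^d$, $d\ge1$, the following are equivalent.*

1. *On every bounded set, $K$ is identical to some compactly supported isotropic covariance.*
2. *On every bounded set, $K$ is equivalent to some compactly supported stationary covariance.*
3. *On every bounded set, $K$ is comparable to some compactly supported stationary covariance.*
4. *$\ell(a)<\infty$ for every $a>0$.*

*Moreover, if the property in 3 holds on one ball, then the property in 1 holds on every ball of smaller diameter.*

*Proof.* Identical laws are equivalent, and equivalent laws are comparable. Theorem 2 gives $3\Rightarrow4$, and Theorem 3 gives $4\Rightarrow1$. The same two theorems give the last assertion. ∎

We add three comments. First, an exact replacement leaves the covariance matrices on the domain unchanged, so it does not make them sparse. It shows that observations on that domain cannot rule out a finite range of dependence. It can also be periodized, with any period larger than $a+\delta$, where $\delta$ is its support radius. This yields exact circulant embedding on all regular grids of one fixed torus, as in [2, 13].

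Second, when $\ell(a)=\infty$, every compactly supported stationary model misstates the variances of some linear combinations on a ball of diameter $a$ by arbitrarily large factors.

Third, there is a simple sufficient condition. Suppose that $K$ has spectral density $f$, extended evenly to $\mathbb R$, that $\log f$ is Poisson integrable, and that
$$\log f\le P_1\log f+C .$$
The density $w$ of $G$ then satisfies the same inequality. By (2) and Jensen's inequality, $|g|^2w\le e^{a+C}\|g\|_G^2/\pi$. The variance bound used in Theorem 2 shows that $\ell(a)<\infty$ for every $a$.

## 4. Applications to standard models

### 4.1. Gaussian scale mixtures

By Schoenberg's theorem, the isotropic covariances valid in every dimension are the mixtures
$$K(x)=\int_{[0,\infty)}e^{-s|x|^2}\,\Pi(ds).$$
Suppose that $K$ is not constant. Away from the origin, its spectral measure has the positive decreasing radial density
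$$f(z)=\int_{(0,\infty)}(4\pi s)^{-d/2}e^{-z^2/(4s)}\,\Pi(ds).$$
For this class the criterion is explicit. Equivalence can also be achieved with a small support, which does give sparsity.

**Theorem 5.** *Let $K$ be a nonconstant Gaussian scale mixture on $\mathbb R^d$, and put $J=\int_1^\infty z^{-2}\log f(z)\,dz$.*

*(a) If $J=-\infty$, then $\ell(a)=\infty$ for all $a>0$. No compactly supported stationary covariance is comparable to $K$ on any ball.*

*(b) If $J>-\infty$, the conditions of Theorem 4 hold. For every $\delta>0$, there is also one isotropic covariance with support radius at most $\delta$ that is equivalent to $K$ on all bounded sets.*

*Proof.* Constants in this proof may depend on $K$, $d$ and the radii involved.

(a) We use Beurling's gap theorem [16, Ch. VII]. It states that a finite complex measure $\tau$ is zero if its Fourier transform vanishes on an interval and
$$\int_1^\infty z^{-2}\log|\tau|([z,\infty))\,dz=-\infty .$$

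Put $\tilde G=(1+z^2)\chi_{a/4}^2\,G$. Since $f$ decreases, $\tilde G([z,\infty))\le Cf(z)$ for $z\ge1$. If $u\in L^2(\tilde G)$ is orthogonal to $\mathcal B_{a/4}$, the Fourier transform of $u\tilde G$ vanishes near zero. By Cauchy–Schwarz, the tails of this measure are $O(f^{1/2})$, so $u=0$. Hence $\mathcal B_{a/4}$ is dense in $L^2(\tilde G)$.

Approximate the indicator of $[1,1+t]$ in that space by $g_n\in\mathcal B_{a/4}$. Testing (4) with $\chi_{a/4}g_n$ and $\xi=1$ gives $\ell(a)\ge1/t$. Let $t\to0$ and apply Theorem 2.

(b) We use the Paley–Wiener–Ingham construction [16, Ch. IV]. If $\Theta\ge0$ is nondecreasing and $\int_1^\infty z^{-2}\Theta(z)\,dz<\infty$, there are nonzero functions of arbitrarily small type that are $O(e^{-\Theta(|z|)})$ on $\mathbb R$. Take
$$\Theta(z)=\log\{f(1)/f(2z+2)\}+d\log(1+z).$$
Square the modulus of such a function, average over translations in $[-1,1]$, symmetrize and normalize. We obtain an even, strictly positive function $Q$ of type $\delta/4$, with $Q(0)=1$ and
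$$Q(z)\le Cf(2z)z^{-d}\qquad(z\ge1/2).$$

By (F1), $Q(|\omega|)$ is the Fourier transform of a radial function of integral one, supported in the ball of radius $\delta/4$. For $R\ge3\delta/4$, let $\zeta_R$ be its convolution with the indicator of the ball of radius $R$. Then $\zeta_R=1$ for $|x|\le R-\delta/4$, and $\zeta_R=0$ for $|x|\ge R+\delta/4$. Its Fourier transform is $O(Q(|\omega|))$.

Let $f_R$ be the Fourier transform of $K\zeta_R$, normalized as a spectral density. We claim that
$$|f_R(\omega)-f(|\omega|)|\le Cf(|\omega|)\,|\omega|^{-d},\qquad|\omega|\ge1.\tag{11}$$
Consider one component $e^{-s|x|^2}$ of the mixture.

- If $s\ge|\omega|$, its contribution to the difference is at most $C\int_{|x|\ge\delta/2}e^{-s|x|^2}dx\le Ce^{-c|\omega|}$.
- If $s<|\omega|$, its spectral density at $\omega$ is at most $Ce^{-c|\omega|}$. The transform of $e^{-s|x|^2}\zeta_R$ is the convolution of the transform of $\zeta_R$ with the law $N(0,2sI)$. Splitting that law at radius $|\omega|/2$ bounds it by $Cf(|\omega|)|\omega|^{-d}+Ce^{-c|\omega|}$.

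Monotonicity of $f$ and $J>-\infty$ imply $\log f(z)=o(z)$. The exponential terms are therefore negligible, and integration against $\Pi$ proves (11).

For a large constant $B$, the function $f'=f_{3\delta/4}+BQ(|\cdot|)$ is strictly positive. It is the spectral density of an isotropic covariance $K'$ with support radius at most $\delta$, and $f'\le Cf$.

Let $D$ be bounded and choose $R>\operatorname{diam}D+\delta$. By (11), the function $r=f_R/f'-1$ lies in $L^2\cap L^\infty(\mathbb R^d)$. Let $\mathcal E$ be the closed span in $L^2(f')$ of the functions $e^{i\langle x,\omega\rangle}$, $x\in D$. On $\mathcal E$, the covariance $K$ is represented by $I+T$, where $T$ is the compression of multiplication by $r$. The operator $I+T$ is bounded, and it is bounded below because $f'\le Cf$.

If $u$ is a finite sum of these exponentials with norm one, then $f'|u|^2$ is a probability density whose Fourier transform is supported in a fixed ball. Hence $f'|u|^2\le C$. For an orthonormal basis $(e_j)$ of such sums, this gives $f'\sum_j|e_j|^2\le C$, and so
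$$\sum_j\|Te_j\|^2\le\int r^2f'\sum_j|e_j|^2\le C\int r^2<\infty .$$
The Feldman–Hájek theorem gives equivalence on $D$. Thus condition 2 of Theorem 4 holds. ∎

Part (b) covers every Matérn model in every dimension. It also covers the powered exponential and generalized Cauchy models with exponent below two, whose spectral densities have polynomial tails. The squared exponential and rational quadratic models fall under (a).

### 4.2. The shortest support for the Matérn model

Let $\delta^*(a)$ be the infimum of the support radii of covariances on $\mathbb R^d$ that equal $\mathcal M_{\nu,\beta}(|x|)$ for $|x|\le a$.

**Theorem 6.** *For $\nu\ge2$ and all $a,\beta>0$,*
$$c_d(a+\nu\beta)\le\delta^*(a)\le C_d(a+\nu\beta).$$

*Proof.* For the upper bound, put $\lambda=\nu+d/2$ and rescale so that $a+\lambda\beta=1$. The function $U(z)=-2\lambda\log|\beta z+i|$ satisfies the hypotheses of Lemma 2. After symmetrization, we obtain an even function $W$ of type $14$ such that
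$$b(\omega)=(1+\beta^2|\omega|^2)^{-\lambda}/W(|\omega|)$$
lies between two absolute positive constants.

Use radial versions of $\chi_L$ and $V$ on $\mathbb R^d$, and put
$$b'=\chi_L*b+(V-V*\chi_L)*b .$$
Then $b'\ge c-C_d/L\ge0$ for some $L$ depending only on $d$. The Fourier transform of $b'$ is supported in the ball of radius $L+16$. It agrees with that of $b$ in the open ball of radius $15$. Hence, up to normalization, $W(|\omega|)b'(\omega)$ is the spectral density of a covariance that equals $\mathcal M_{\nu,\beta}$ in the unit ball and has support radius at most $L+30$.

For the lower bound, take $\beta=1$. With $z=\tan t$, the measure $G$ is proportional to $|\sin t|^{d-1}\cos^{2\nu-1}t\,dt$ on $(-\pi/2,\pi/2)$. We drop the constant, which does not affect $\ell$.

Let $m\ge1$ be the largest integer with $n=(d+2)(m-1)\le\nu-3/2$. Then $m\ge c_d\nu$ and $2\le2\nu-1-2n\le2d+6$. The function
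$$q(z)=\Big(\frac{\sin mt}{\sin t\,\cos^{m-1}t}\Big)^{d+2}$$
is a polynomial in $z$. Integration over $|t|\le1/m$ gives $\|q\|_G^2\ge c_dm^{d+4}$. On the other hand,
$$\|zq\|_G^2\le C_d\int_0^{\pi/2}\min(m,1/t)^{2d+4}\,t^{d+1}\,dt\le C_dm^{d+2}.$$

Testing (4) with $q(z)\chi(sz)$ and letting $s\to0$ yields $\ell(a)\ge c_d\nu$. By Theorem 2, $a+\delta^*(a)\ge c_d\nu$. Since the Matérn correlation is positive, we also have $\delta^*(a)\ge a$. These two bounds give the result. ∎

For large $\nu$, the sufficient size for smooth periodization in [2] has order $\beta\nu\log\nu$ in our parameterization. Theorem 6 removes the logarithm, by a different extension, and shows that the remaining order is necessary. The smallest admissible support in the family of [6] also has order $\nu\beta$ for large $\nu$.

## 5. Examples

The logarithmic integral, familiar from prediction theory, decides the problem for Gaussian scale mixtures. In general its convergence is neither sufficient nor necessary.

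### 5.1. A convergent logarithmic integral without a replacement

Let $G_0$ be the radial spectral measure of a Matérn model. Its density is $O(|z|^{-1-2\nu})$. Form $G$ by adding, for each $j\ge1$, mass $j^{-2}$ spread uniformly over each of the intervals $\pm[2^j,2^j+2^{-j}]$. The resulting spectral density dominates the Matérn density, so its logarithmic integral converges.

Fix $a>0$ and $g\in\mathcal B_{a/2}$ with $g(0)=1$, and put $g_j=g(\cdot-2^j)$. For large $j$, we have $\|g_j\|_G^2\ge cj^{-2}$. Splitting the integral at $|z-2^j|=2^{j-2}$ gives
$$\|(z-2^j)g_j\|_G^2\le C2^{-j}.$$
Hence $\ell(a)=\infty$. No compactly supported stationary model is equivalent to this field on any ball.

### 5.2. A discrete spectrum with exact replacements

Let $d=1$ and $K_0(x)=(1-|x|)_+$, and put
$$K(x)=\sum_{n\ge2}2^{-n}\sum_{j\in\mathbb Z}K_0(x+jn).$$
This is a sum of periodic covariances, so its spectral measure is purely atomic.

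Consider a linear combination of the field on an interval of length $a$. By Cauchy–Schwarz, its variance under the $n$th periodization is at most $a+2$ times its variance under $K_0$. The two variances are equal when $n\ge a+1$. Thus $K$ and $K_0$ are comparable on every bounded interval. By Theorem 4, $K$ is identical on each such interval to a compactly supported covariance.

## 6. Conclusions

The link between the Matérn and generalized Wendland models in [6, 7] is an instance of a general fact. A continuous isotropic covariance can be replaced on every bounded domain by a compactly supported one exactly when the uncertainty inequality (4) holds for every diameter. If the support may depend on the domain, it makes no difference whether one asks for comparable variances, equivalent measures or identical laws.

Three questions remain open. Theorem 3 passes from a diameter $a'$ to any smaller diameter, and makes no claim at $a'$ itself. The exponent $8$ in its support bound has not been optimized. Finally, the proof uses a one-dimensional radial spectral measure. It extends to geometric anisotropy by a linear change of coordinates, but it does not cover general stationary covariances in dimension two or higher.

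## References

[1] M. Bachmayr, A. Cohen, G. Migliorati, Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients, J. Fourier Anal. Appl. 24 (2018) 621–649.

[2] M. Bachmayr, I. G. Graham, V. K. Nguyen, R. Scheichl, Unified analysis of periodization-based sampling methods for Matérn covariances, SIAM J. Numer. Anal. 58 (2020) 2953–2980.

[3] A. Baranov, R. Bessonov, V. Kapustin, Symbols of truncated Toeplitz operators, J. Funct. Anal. 261 (2011) 3437–3456.

[4] A. Beurling, P. Malliavin, On Fourier transforms of measures with compact support, Acta Math. 107 (1962) 291–309.

[5] M. Bevilacqua, C. Caamaño-Carrillo, T. Faouzi, X. Emery, Parsimonious compactly supported covariance models in the Gauss hypergeometric class: identifiability, reparameterizations, and asymptotic properties, arXiv:2506.13646.

[6] M. Bevilacqua, C. Caamaño-Carrillo, E. Porcu, Unifying compactly supported and Matérn covariance functions in spatial statistics, J. Multivariate Anal. 189 (2022) 104949.

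[7] M. Bevilacqua, T. Faouzi, R. Furrer, E. Porcu, Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics, Ann. Statist. 47 (2019) 828–856.

[8] R. P. Boas, Entire Functions, Academic Press, 1954.

[9] L. de Branges, Hilbert Spaces of Entire Functions, Prentice-Hall, 1968.

[10] W. Ehm, T. Gneiting, D. Richards, Convolution roots of radial positive definite functions with compact support, Trans. Amer. Math. Soc. 356 (2004) 4655–4685.

[11] X. Emery, A. Alegría, The Gauss hypergeometric covariance kernel for modeling second-order stationary random fields in Euclidean spaces: its compact support, properties and spectral representation, arXiv:2101.09558.

[12] R. Furrer, M. G. Genton, D. Nychka, Covariance tapering for interpolation of large spatial datasets, J. Comput. Graph. Statist. 15 (2006) 502–523.

[13] T. Gneiting, H. Ševčíková, D. B. Percival, M. Schlather, Y. Jiang, Fast and exact simulation of large Gaussian lattice systems in $\mathbb R^2$: exploring the limits, J. Comput. Graph. Statist. 15 (2006) 483–501.

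[14] I. A. Ibragimov, Y. A. Rozanov, Gaussian Random Processes, Springer, 1978.

[15] C. G. Kaufman, M. J. Schervish, D. W. Nychka, Covariance tapering for likelihood-based estimation in large spatial data sets, J. Amer. Statist. Assoc. 103 (2008) 1545–1555.

[16] P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

[17] M. G. Krein, Sur le problème du prolongement des fonctions hermitiennes positives et continues, Dokl. Akad. Nauk SSSR 26 (1940) 17–22.

[18] Y. I. Lyubarskii, K. Seip, Weighted Paley–Wiener spaces, J. Amer. Math. Soc. 15 (2002) 979–1006.

[19] N. Makarov, A. Poltoratski, Meromorphic inner functions, Toeplitz kernels and the uncertainty principle, in: Perspectives in Analysis, Springer, 2005, 185–252.

[20] W. Rudin, An extension theorem for positive-definite functions, Duke Math. J. 37 (1970) 49–53.

[21] M. L. Stein, Interpolation of Spatial Data: Some Theory for Kriging, Springer, 1999.

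[22] M. L. Stein, Fast and exact simulation of fractional Brownian surfaces, J. Comput. Graph. Statist. 11 (2002) 587–599.
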